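# Sharp Path-Space Error Bounds for Multilevel Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hagemann, Mildenberger, Ruthotto, Steidl and Yang bounded the Wasserstein distance between the true and the learned reverse process of a function-space diffusion model, uniformly in the resolution. Their constant is exponential in the squared Lipschitz constant of the network. We determine when it can be made polynomial, for the same sampler and the same loss. Suppose that the nonlinear part of the network is $\beta$-Hölder with constant $L$ as a map into $Q^{s/2}H$, where $Q$ is the noise covariance, and let $\eta$ be the combined training and initialization error. If $s+\beta>1$, the path error is at most of order $(L^{1/(s+\beta-1)}\eta)^\beta$ up to logarithms, and both exponents are optimal. If $s+\beta=1$, the rate is $\eta^{\beta-o(1)}$, but the constant cannot be polynomial in $L$. If $s+\beta<1$, no power of $\eta$ bounds the error. The main tool is a coupling that acts separately on each dyadic band of the spectrum of $Q$.

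## 1. Introduction

Score-based diffusion models (SBDMs) generate data by reversing a noising process, with the unknown score replaced by a network. Hagemann et al. [8] formulate SBDMs on a Hilbert space $H$ with a trace class noise covariance $Q$ and discretize them on the first $n$ eigenvectors of $Q$. Their main result [8, Theorem 3.6] compares the path measures $\mu$ and $\tilde\mu$ of the true and the learned reverse process on $[0,t_0]$. For the unit noise schedule and an $L$-Lipschitz network it reads

$$W_2^2(\mu,\tilde\mu)\le 12\big(t_0\varepsilon\, e^{4\Xi t_0^2}+w^2e^{3\Xi t_0^2}\big),\qquad \Xi=\tfrac14+L^2. \tag{1.1}$$

Here $\varepsilon$ is the score matching loss in the norm of $H$, and $w$ is the initialization error.

The constants in (1.1) do not depend on $n$, but the estimate is informative only when $\varepsilon$ is exponentially small in $L^2$. Moreover, $w^2$ typically decays only exponentially in the time horizon, so a longer horizon makes the estimate worse.

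**Contributions and main results.** Put $\eta^2=w^2+t_0\varepsilon$. Theorem 3.1 implies (1.1) and has a weaker hypothesis. It shows that the part of the one-sided Lipschitz bound that is dominated by a multiple of $Q$ need not enter the exponential at all.

We then consider networks whose nonlinear part is $\beta$-Hölder from $H$ into $Q^{s/2}H$ with constant $L$. The setting of [8] is $(s,\beta)=(0,1)$. For $t_0=1$, $L\ge1$ and a bounded nonlinear part, Theorem 3.2, Corollary 3.3 and Section 4 give the following picture for the path distance $W_1$, uniformly in $n$.

| Regime | Upper bound | Lower bound |
|---|---|---|
| $s+\beta>1$ | $(L^{1/(s+\beta-1)}\eta)^\beta$ up to logarithms | both exponents are optimal |
| $s+\beta=1$ | $\eta^{\beta-o(1)}$ for fixed $L$ | order $\eta^\beta$ for fixed $L$; order one at $\eta=\exp(-L^{1/4})$ |
| $s+\beta<1$ | no power of $\eta$ | order $(\log\frac1\eta)^{-4/(1-s-\beta)}$ at $L=1$ |

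The first row, including optimality, also holds for $W_2^2$. Thus, for Lipschitz networks, any smoothing $s>0$ raises the admissible loss from $e^{-cL^2}$ to order $L^{-2/s}$. The dependence on $t_0$ becomes polynomial as well. The data only need a finite second moment.

**Related work.** The resolution-independent estimates of Pidstrigach et al. [16], Wang and Wang [19], and Pieper-Sethmacher and Paulin [17] are all exponential in a Lipschitz constant. Unlike ours, they include time discretization, and the constant in [19] is uniform in the horizon for targets with Gaussian tails. One-sided Lipschitz constants were used by Kwon et al. [13]; see [18] for recent sharp regularity estimates. The case $K=0$ of Theorem 3.1 is this known Grönwall argument. Bounds based on Girsanov's theorem [3, 6] need no Lipschitz constant. However, they measure the loss in the Cameron–Martin norm, which the loss of [8] does not control uniformly in $n$.

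Steering one process toward another and paying for the control by Girsanov's theorem is the generalized coupling method of [5, 9], which Kulik and Scheutzow [12] applied to Hölder coefficients. The related shifted composition method [1] has been used for finite-dimensional diffusion samplers [20]. Theorem 3.1 adapts this idea. The proof of Theorem 3.2 also draws on reflection and sticky couplings [7, 14]; infinite-dimensional uses of reflection include [10, 21]. Hölder conditions for uniqueness of evolution equations with a smoothing semigroup are studied in [2, 15], whereas no such semigroup is available here. To our knowledge, the band-by-band coupling, the resulting exponents and their optimality are new.

Section 2 fixes the setting. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 lists open questions, and Appendix A proves two auxiliary lemmas.

## 2. Discretized Score-Based Diffusion Models

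### 2.1. Forward and reverse SDEs

Let $H$ be an infinite-dimensional separable Hilbert space. Let $Q$ be an injective, positive trace class operator with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenvectors $e_k$. We fix $n$, work on $H_n=\operatorname{span}\{e_1,\dots,e_n\}$, and also write $Q$ for the restriction $Q_n$. For a positive schedule $\alpha\in C^1([0,T])$, the forward process is

$$dX^n_t=-\tfrac12\alpha_tX^n_t\,dt+\sqrt{\alpha_t}\,dW^{Q_n}_t .$$

It starts at the projection of $X_0\sim\mathbb P_{\rm data}$, where $\mathbb E\|X_0\|^2<\infty$. For $t>0$ it has a density $p^n_t$, and we set $f^n(t,\cdot)=\alpha_{T-t}Q\nabla\log p^n_{T-t}$.

Fix $0<t_0<T$. By [8, Theorem 3.4], which rests on [11], the process $Y_t=X^n_{T-t}$ satisfies

$$dY_t=\big(\tfrac12\alpha_{T-t}Y_t+f^n(t,Y_t)\big)dt+\sqrt{\alpha_{T-t}}\,Q^{1/2}dB_t,\qquad t\le t_0,$$

for a standard Brownian motion $B$ on $H_n$, defined on an extended filtered probability space. That theorem assumes an initial density. We may dispense with this by restarting the forward process at time $(T-t_0)/2$.

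The network $\tilde f:[0,t_0]\times H_n\to H_n$ is continuous, and Lipschitz in space uniformly in time. This only serves to provide strong solutions: the constant may depend on $n$ and enters none of our estimates. The learned process is

$$d\tilde Y_t=\tilde b(t,\tilde Y_t)\,dt+\sqrt{\alpha_{T-t}}\,Q^{1/2}dB_t,\qquad \tilde b(t,y)=\tfrac12\alpha_{T-t}y+\tilde f(t,y), \tag{2.1}$$

with $\tilde Y_0\sim\mathcal N(0,Q_n)$. Let $\mu$ and $\tilde\mu$ be the laws of $Y$ and $\tilde Y$ on $C([0,t_0],H_n)$. Set

$$\Delta_t=f^n(t,Y_t)-\tilde f(t,Y_t),\qquad \varepsilon=\mathbb E\int_0^{t_0}\|\Delta_t\|^2dt,\qquad w=W_2\big(\mathbb P_{X^n_T},\mathcal N(0,Q_n)\big).$$

Throughout, $\eta>0$ is any number with $\eta^2\ge w^2+t_0\varepsilon$. Coupling with a stationary forward process gives

$$w^2\le e^{-\int_0^T\alpha_t\,dt}\big(\mathbb E\|X_0\|^2+\operatorname{tr}Q\big). \tag{2.2}$$

After a further extension, the probability space carries an $\mathcal F_0$-measurable $\xi\sim\mathcal N(0,Q_n)$ with $\mathbb E\|Y_0-\xi\|^2=w^2$. It also carries scalar Brownian motions $b^1,b^2,\dots$ that are independent of each other and of everything above.

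The distances $W_1$ and $W_2$ between path measures refer to the uniform norm $\|\cdot\|_\infty$. We also use the truncated distance

$$\overline W(\mu,\nu)=\inf_{U\sim\mu,\ V\sim\nu}\mathbb E\min\{1,\|U-V\|_\infty\}.$$

It satisfies $\overline W\le W_1\le W_2$ and $\overline W\le{\rm TV}$.

### 2.2. Motivation for smoothing networks

A constant score error $\eta e_n$ has squared $H$-norm $\eta^2$, but squared Cameron–Martin norm $\eta^2/\lambda_n$. A direct use of Girsanov's theorem therefore fails as $n\to\infty$. We instead use the noise to control the response of the network to such an error.

**Definition 2.1.** Let $\alpha\equiv1$, $s\in[0,1]$ and $\beta\in(0,1]$. We write $\tilde b\in\mathcal C(s,\beta,L)$ if $\tilde b(t,y)=-A_ty+g(t,y)$, where $A_te_k=a_k(t)e_k$ with continuous $a_k\ge0$, and

$$\|Q^{-s/2}(g(t,x)-g(t,y))\|\le L\|x-y\|^\beta\qquad\text{for all }t,x,y. \tag{2.3}$$

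Any schedule reduces to $\alpha\equiv1$ by a time change. This preserves the uniform norm and multiplies the loss by at most $1/\min\alpha$. Condition (2.3) can be enforced by taking $g=m_t+Q^{s/2}g_\theta$, with a Hölder network $g_\theta$ and an arbitrary bias $m_t$.

The following heuristic explains the threshold. At distance $\rho$, the drifts of two trajectories differ by about $L\rho^{s+\beta}$ in the modes with $\sqrt{\lambda_k}\approx\rho$. The noise in these modes has size $\rho$. It dominates on small scales precisely when $s+\beta>1$, namely for $\rho\lesssim L^{-1/(s+\beta-1)}$.

## 3. Error Bounds Uniform in the Resolution

### 3.1. Lipschitz networks

The first theorem holds for every schedule.

**Theorem 3.1.** Let $K\ge0$, and let $\ell\ge0$ be integrable on $[0,t_0]$. Assume that for all $t,x,y$ and $z=x-y$,

$$\langle\tilde b(t,x)-\tilde b(t,y),z\rangle\le \ell_t\|z\|^2+K\alpha_{T-t}\langle Qz,z\rangle. \tag{3.1}$$

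Set $\mathcal E=\eta^2\exp(1+2\int_0^{t_0}\ell_t\,dt)$. Then there is a path measure $\nu$ with

$$W_2^2(\mu,\nu)\le\mathcal E,\qquad {\rm KL}(\nu\,|\,\tilde\mu)\le K\mathcal E. \tag{3.2}$$

In particular, $\overline W(\mu,\tilde\mu)\le(1+\sqrt K)\sqrt{\mathcal E}$. If $M>0$ satisfies $\mathbb E\exp(\|\tilde Y\|_\infty^2/M^2)\le e$, then also

$$W_1(\mu,\tilde\mu)\le(1+2M\sqrt K)\sqrt{\mathcal E},\qquad W_2(\mu,\tilde\mu)\le\sqrt{\mathcal E}+4M\big((K\mathcal E)^{1/2}+(K\mathcal E)^{1/4}\big).$$

*Proof.* 1. Let $\nu$ be the law of the solution of

$$d\hat Y_t=\big(\tilde b(t,\hat Y_t)+2K\alpha_{T-t}Q(Y_t-\hat Y_t)\big)dt+\sqrt{\alpha_{T-t}}\,Q^{1/2}dB_t,\qquad \hat Y_0=\xi .$$

The difference $Z=Y-\hat Y$ is absolutely continuous, with

$$Z_t'=\tilde b(t,Y_t)-\tilde b(t,\hat Y_t)+\Delta_t-2K\alpha_{T-t}QZ_t .$$

Put $V_t=\|Z_t\|^2+2K\int_0^t\alpha_{T-r}\langle QZ_r,Z_r\rangle\,dr$. By (3.1) and Young's inequality,

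$$V_t'\le(2\ell_t+t_0^{-1})V_t+t_0\|\Delta_t\|^2.$$

Grönwall's lemma gives $\mathbb E\sup_tV_t\le\mathcal E$, and hence the first bound in (3.2).

2. The process $\hat Y$ solves (2.1) with $B$ replaced by $B+\int_0^\cdot u_t\,dt$, where $u_t=2K\sqrt{\alpha_{T-t}}\,Q^{1/2}Z_t$. Since $\frac12\int_0^{t_0}\|u_t\|^2dt\le KV_{t_0}$, Lemma A.1 gives the second bound.

3. Write $\mathsf H={\rm KL}(\nu\,|\,\tilde\mu)$. Pinsker's inequality gives ${\rm TV}(\nu,\tilde\mu)\le\sqrt{\mathsf H}$. Under the exponential moment condition, [4, Corollaries 2.3 and 2.4] give

$$W_1(\nu,\tilde\mu)\le2M\mathsf H^{1/2},\qquad W_2(\nu,\tilde\mu)\le\sqrt{10}\,M\big(\mathsf H^{1/2}+(\mathsf H/2)^{1/4}\big).$$

The triangle inequality concludes the proof. ∎

To recover [8, Theorem 3.6], let $\tilde f(t,\cdot)$ be $L_t$-Lipschitz and $\Xi=\sup_t(\alpha_{T-t}^2/4+L_t^2)$. Then (3.1) holds with $K=0$ and $\ell_t=\sqrt{2\Xi}$, so $\nu=\tilde\mu$. Since $e^{1+2\sqrt2x}\le e^{5/3+3x^2}\le12e^{3x^2}$, the estimate (1.1) follows.

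Now let $\tilde b\in\mathcal C(s,1,L)$ with $s>0$. Hölder's and Young's inequalities give

$$\langle g(t,x)-g(t,y),z\rangle\le L\|z\|\,\|Q^{s/2}z\|\le L\|z\|^{2-s}\|Q^{1/2}z\|^s\le\frac{\|z\|^2}{t_0}+\big(t_0^{1-s/2}L\big)^{2/s}\langle Qz,z\rangle. \tag{3.3}$$

Thus $\mathcal E=e^3\eta^2$, whatever the size of $L$ and $t_0$. If a Lipschitz skip connection is added to $\tilde b$, only its own one-sided Lipschitz constant enters the exponential.

### 3.2. Hölder networks and the multilevel coupling

The next theorem is our main result. Put $\bar L=\max\{1,t_0^{1-s/2}L\}$.

**Theorem 3.2.** Let $s,\beta\in(0,1]$ and $\tilde b\in\mathcal C(s,\beta,L)$.

(a) If $s+\beta>1$ and $p:=\big(\bar L^{1/(s+\beta-1)}\eta\big)^\beta\le1$, then

$$\overline W(\mu,\tilde\mu)\le C\,p\log(e/p),$$

where $C$ depends only on $s$ and $\beta$. For $\beta=1$ the logarithm can be omitted.

(b) If $s+\beta=1$ and $\eta\le\frac12$, then

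$$\overline W(\mu,\tilde\mu)\le\eta^\beta\exp\Big(C\big(\bar L^2\log\tfrac1\eta\big)^{1/(1+\beta)}\Big),$$

where $C$ depends only on $\beta$ and $t_0\lambda_1$.

*Proof.* For $\beta=1$, the claim follows from Theorem 3.1 and (3.3). Let $\beta<1$. We rescale time to $[0,1]$, which multiplies $Q$, $A$, $g$ and $\Delta$ by $t_0$. The initial laws are unchanged, and their form will play no role. Hence we may assume $t_0=1$ and $L=\bar L$.

1. *Construction of the coupling.* We first separate off the direct effect of the errors. Let

$$\zeta_t'=-A_t\zeta_t+\Delta_t,\qquad \zeta_0=Y_0-\xi .$$

Since $A_t\ge0$, we have $\|\zeta\|_\infty\le\|\zeta_0\|+\int_0^1\|\Delta_t\|dt$, and so

$$\mathbb E\|\zeta\|_\infty^2\le2\eta^2. \tag{3.4}$$

Fix $\rho>0$ and $J\in\mathbb N$, to be chosen later, and set $\rho_j=2^{-j}\rho$. Let $P_0$, $P_j$ $(1\le j\le J)$ and $P_*$ be the projections in $H_n$ onto the modes with

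$$\lambda_k\ge\rho^2,\qquad \rho_j^2\le\lambda_k<4\rho_j^2,\qquad \lambda_k<\rho_J^2,$$

respectively. Choose $\delta>0$ with $J\delta^\beta\le\eta^\beta$. Let $\theta:[0,\infty)\to[0,\frac\pi2]$ be Lipschitz, equal to $0$ on $[0,\delta/2]$ and to $\frac\pi2$ on $[\delta,\infty)$.

We define $Z$ by $Z_0=0$ and

$$dZ_t=\big(-A_tZ_t+(I-P_0)\Gamma_t\big)dt+Q^{1/2}\sum_{j=1}^Jv_j\,dN^j_t, \tag{3.5}$$

where

$$\hat Y=Y-\zeta-Z,\qquad \Gamma_t=g(t,Y_t)-g(t,\hat Y_t),\qquad r_j=\|P_jZ\|,$$

$$v_j=\frac{Q^{-1/2}P_jZ}{\|Q^{-1/2}P_jZ\|},\qquad dN^j=(1-\cos\theta(r_j))\langle v_j,dB\rangle-\sin\theta(r_j)\,db^j,$$

and $v_j=0$ if $r_j=0$. The coefficients of (3.5) are Lipschitz in $Z$, because $\theta$ vanishes near zero. The diffusion coefficients are bounded, and $\|\Gamma_t\|$ is at most a constant times $\|\zeta_t\|+\|Z_t\|$. Hence there is a unique solution, with $\mathbb E\|Z\|_\infty^2<\infty$ and $P_0Z\equiv0$.

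Let $d\hat B=dB-\sum_jv_j\,dN^j$. The nonzero $v_j$ are orthonormal. The component of $d\hat B$ along $v_j$ is $\cos\theta(r_j)\langle v_j,dB\rangle+\sin\theta(r_j)\,db^j$, and the remaining components are those of $dB$. By Lévy's characterization, $\hat B$ is a standard Brownian motion. Subtracting the equations for $\zeta$ and $Z$ from that for $Y$ gives

$$d\hat Y_t=\tilde b(t,\hat Y_t)\,dt+Q^{1/2}(d\hat B_t+u_t\,dt),\qquad \hat Y_0=\xi,\qquad u_t=Q^{-1/2}P_0\Gamma_t. \tag{3.6}$$

With $D_t=\|Y_t-\hat Y_t\|$, assumption (2.3) yields

$$\|u_t\|\le L\rho^{s-1}D_t^\beta,\qquad \|P_j\Gamma_t\|\le L(2\rho_j)^sD_t^\beta,\qquad\|P_*\Gamma_t\|\le L\rho_J^sD_t^\beta. \tag{3.7}$$

2. *Radial equations.* The martingale part of $d(P_jZ)$ is $P_jZ\,dN^j/\|Q^{-1/2}P_jZ\|$, and it vanishes when $r_j\le\delta/2$. Dividing $P_jZ$ by the stochastic exponential of $\int dN^j/\|Q^{-1/2}P_jZ\|$ therefore gives an absolutely continuous process. We differentiate its norm and multiply back. Since $A_t\ge0$ commutes with $P_j$, the result is

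$$dr_j=c_j\,dt+\sigma_j\,dN^j,\qquad c_j\le\|P_j\Gamma\|,\qquad\rho_j\le\sigma_j\le2\rho_j,$$

with $\sigma_j=r_j/\|Q^{-1/2}P_jZ\|$ when $r_j>0$. Moreover, $d\langle N^j\rangle=(2-2\cos\theta(r_j))\,dt$, which equals $2\,dt$ when $r_j\ge\delta$. So Lemma A.2 applies to $r_j$, with $\rho_j$ in place of $\rho$ and $\gamma=\|P_j\Gamma\|$.

The process $r_*=\|P_*Z\|$ is absolutely continuous, with $r_*'\le\|P_*\Gamma\|$. By subadditivity,

$$D^\beta\le\|\zeta\|^\beta+r_*^\beta+\sum_{j=1}^Jr_j^\beta. \tag{3.8}$$

The nonnegative process $S=r_*+\sum_jr_j$ starts at zero and dominates $\|Z\|$. By (3.7), its drift is at most $C_sL\rho^sD^\beta$. Let $m\ge C_sL\rho^s\,\mathbb E\int_0^1D_t^\beta dt$. Optional stopping gives $\mathbb P(\sup S\ge h)\le m/h$. Integrating over $h\in(0,1)$ and using (3.4), we obtain

$$\mathbb E\min\{1,\|Y-\hat Y\|_\infty\}\le2\eta+m\big(1+\log_+(1/m)\big). \tag{3.9}$$

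3. *Proof of (a).* Given $\rho$, take $J$ so large that $P_*=0$. Let $G=\mathbb E\big(\int_0^1D_t^{2\beta}dt\big)^{1/2}$, which is finite and at least $\mathbb E\int_0^1D_t^\beta dt$. By (3.8), Minkowski's inequality, Lemma A.2(i) and (3.7),

$$G\le3\eta^\beta+C_\beta\sum_{j=1}^J\rho_j^{\beta-1}L(2\rho_j)^s\,G\le3\eta^\beta+C_1L\rho^{s+\beta-1}G .$$

The geometric series converges because $s+\beta>1$, so $C_1\ge1$ depends only on $s$ and $\beta$. We choose $\rho=(2C_1L)^{-1/(s+\beta-1)}\le1$. Then

$$G\le6\eta^\beta,\qquad L\rho^{s}G\le L\rho^{s-1}G\le3(\eta/\rho)^\beta\le Cp .$$

By (3.6), (3.7) and Lemma A.1, the law of $\hat Y$ is within $Cp$ of $\tilde\mu$ in total variation. Also, (3.9) holds with $m=Cp$. Since $\eta\le p$, part (a) follows.

4. *Proof of (b).* Take $\rho=1+\sqrt{\lambda_1}$. Then $P_0=0$, so $\hat Y$ has law $\tilde\mu$. Let $J$ be minimal with $\rho_J\le\eta$, so that $\log_2\frac1\eta\le J\le C\log\frac1\eta$. Set

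$$\kappa=(8C_\beta L\sqrt J)^{2/(1+\beta)},\qquad G=\mathbb E\int_0^1e^{-\kappa t}D_t^\beta\,dt .$$

Since $\beta-1=-s$, the Cauchy–Schwarz inequality gives

$$\sum_{j=1}^J\rho_j^{\beta-1}\|P_j\Gamma\|\le2\sum_{j=1}^J\|Q^{-s/2}P_j\Gamma\|\le2\sqrt J\,LD^\beta .$$

By Lemma A.2(ii) and the choice of $\kappa$,

$$\sum_{j=1}^J\mathbb E\int_0^1e^{-\kappa t}r_j^\beta\,dt\le\eta^\beta+\tfrac14G.$$

By (3.7) and the inequalities of Jensen and Young,

$$\mathbb E\sup_t r_*^\beta\le(L\eta^se^\kappa G)^\beta\le\tfrac14G+C(Le^\kappa)^{\beta/s}\eta^\beta .$$

We insert both bounds into (3.8). As $\kappa\ge\max\{L,\sqrt J\}$, this gives $G\le e^{C\kappa}\eta^\beta$. Therefore (3.9) holds with $m=e^{C'\kappa}\eta^\beta$. Its logarithmic factor is at most $1+J\le1+\kappa^2$. Finally, $\kappa\le C(L^2\log\frac1\eta)^{1/(1+\beta)}$, which proves (b). ∎

When $g$ is bounded, the truncation in $\overline W$ can be removed.

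**Corollary 3.3.** Let $\tilde b\in\mathcal C(s,\beta,L)$ with $\|g\|\le R$, and set $M=1+t_0R+\sqrt{(1+t_0)\operatorname{tr}Q}$. If $\overline W(\mu,\tilde\mu)\le\omega\in(0,1]$, then for $q\in\{1,2\}$ and an absolute constant $C$,

$$W_q^q(\mu,\tilde\mu)\le C\big(\eta^q+M^q\,\omega\log^{q/2}(e/\omega)\big).$$

In particular, under the hypotheses of Theorem 3.2(a),

$$W_q^q(\mu,\tilde\mu)\le C_{s,\beta}\,M^q\,p\log^2(e/p). \tag{3.10}$$

*Proof.* Let $dU=-A_tU\,dt+Q^{1/2}dB$ with $U_0=\xi$. Integration by parts and $a_k\ge0$ give, for the $k$th coordinates, $|U_k(t)|\le|\xi_k|+2\sqrt{\lambda_k}\sup|B_k|$. Hence $\mathbb E\|U\|_\infty^2\le32(1+t_0)\operatorname{tr}Q$.

With $\zeta$ as above, we have $\|Y-\zeta-U\|_\infty\le t_0R$. The solution of (2.1) started at $\xi$ likewise stays within $t_0R$ of $U$.

Take an optimal coupling for $\overline W$, and let $D=\|Y-\tilde Y\|_\infty$. By the gluing lemma and Gaussian concentration, we may arrange that $D\le F+V$, where $F,V\ge0$ satisfy

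$$\mathbb EV^2\le2\eta^2,\qquad\mathbb P(F>r)\le Ce^{-r^2/(CM^2)}.$$

For $r\ge1$,

$$D^q\le2V^q+2\min\{D,F\}^q\le2V^q+2r^q\min\{1,D\}+2F^q\mathbf 1_{\{F>r\}} .$$

Take expectations with $r=C'M\sqrt{\log(e/\omega)}$ and $C'$ large. ∎

All constants in (3.10) are polynomial in $t_0$. By (2.2), for fixed $L$ and $R$ the contribution of the initialization therefore tends to zero exponentially as $T\to\infty$.

**Example 3.4.** The class $\mathcal C(s,1,L)$ contains the exact reverse drifts of many multimodal distributions. Let $X_0$ be the sum of a bounded random variable $V$ and an independent $\mathcal N(m,\Sigma_0)$ variable. Here $m\in H$ is arbitrary, and $\Sigma_0$ is diagonal with $0\le\Sigma_0\le2Q$. Put

$$\tau=T-t,\qquad \Sigma_\tau=e^{-\tau}\Sigma_0+(1-e^{-\tau})Q,\qquad\delta_0=1-e^{-(T-t_0)},$$

so that $\delta_0Q\le\Sigma_\tau\le2Q$. With all objects projected onto $H_n$, the exact drift has

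$$A_t=Q\Sigma_\tau^{-1}-\tfrac12\ge0,\qquad g(t,y)=e^{-\tau/2}Q\Sigma_\tau^{-1}\big(m+\mathbb E[V\mid X^n_\tau=y]\big).$$

The map $g$ is bounded, and its Jacobian is $e^{-\tau}Q\Sigma_\tau^{-1}\operatorname{Cov}(V\mid X_\tau^n=y)\Sigma_\tau^{-1}$. Hence (2.3) holds with $\beta=1$, uniformly in $n$, in each of the following cases.

- If $\|Q^{-1}V\|\le R_0$, it holds with $s=1$ and $L=\sqrt{\lambda_1}R_0^2/\delta_0^2$.
- If $V$ has independent coordinates with $|V_k|\le R_0\lambda_k^{(2+s)/4}$, it holds with $L=R_0^2/\delta_0^2$.

For $s>0$ and networks obeying the same bounds, (3.10) is polynomial in $R_0$, $1/\delta_0$ and $T$.

## 4. Optimality

In this section $\alpha\equiv1$, $s\in[0,1]$ and $\beta\in(0,1]$. We assume $\inf_k\lambda_{k+1}/\lambda_k>0$, which holds for the Bessel priors used in [8]. Constants may depend on $Q$, $s$ and $\beta$. We write $y_k=\langle y,e_k\rangle$.

In the first construction, a small error in a fine mode is passed on to coarser and coarser modes.

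**Theorem 4.1.** Let $\mathbb P_{\rm data}=\mathcal N(0,Q)$ and $t_0=1<T$, so that $w=0$. There are $c,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $\Lambda=\log\frac1\eta$, $L>0$ and $h\in[\eta,1]$. For all large $n$ there is $\tilde b\in\mathcal C(s,\beta,L)$ with $\|g\|\le1+\lambda_1^{s/2}$ and $\varepsilon\le\eta^2$ such that

(i) $\overline W(\mu,\tilde\mu)\ge c\min\{h,L\eta^\beta\}$;

(ii) $\overline W(\mu,\tilde\mu)\ge ch$, provided that $L\sigma^{s+\beta-1}\ge\Lambda^4$ for all $\sigma\in[\eta,h]$.

*Proof.* Throughout, $\eta$ is sufficiently small.

1. *The network.* Let $k_1=1$, and let $k_{j+1}$ be the first index $k$ with $\lambda_k\le\lambda_{k_j}/4$. Put $\sigma_j=\sqrt{\lambda_{k_j}}$. Then $c_0\sigma_j\le\sigma_{j+1}\le\sigma_j/2$ for some $c_0>0$. Let $J$ be minimal with $\sigma_J\le\eta/(200\Lambda)$, so that $2\le J\le C\Lambda$, and let $n\ge k_J$. Define

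$$\Psi(y)=\max_{j\le J}(y_{k_j}-\Lambda\sigma_j)_+,\qquad \chi(r)=\min\{h,\ Lr^\beta,\ L(\eta/10)^{\beta-1}r\},$$

$$v=\sum_{j=1}^J\frac{\sigma_j^s}{2j}e_{k_j},\qquad g(y)=\frac\eta2e_{k_J}+\chi(\Psi(y))\,v,\qquad\tilde b(y)=-\frac y2+g(y).$$

The function $\chi$ is Lipschitz, concave and nondecreasing, with $\chi(0)=0$. Thus $|\chi(r)-\chi(r')|\le\chi(|r-r'|)\le L|r-r'|^\beta$. Since $\Psi$ is $1$-Lipschitz and $\|Q^{-s/2}v\|\le1$, condition (2.3) and the bound on $\|g\|$ hold.

The true drift is $-y/2$, and $Y_t\sim\mathcal N(0,Q_n)$. Hence

$$\varepsilon=\mathbb E\|g(\xi)\|^2\le\tfrac12\eta^2+2\lambda_1^sJe^{-\Lambda^2/2}\le\eta^2.$$

2. *Reduction to a scalar equation.* Let $U$ solve $dU=-\frac12U\,dt+Q^{1/2}dB$ with $U_0=\tilde Y_0$. It has law $\mu$, and

$$\tilde Y_t=U_t+\eta(1-e^{-t/2})e_{k_J}+x_tv,\qquad x_t'=-\tfrac12x_t+\chi(\Psi(\tilde Y_t)),\qquad x_0=0 .$$

Clearly $0\le x_t\le h$ on $[0,1]$. Let $\Omega_0$ be the event that $\langle U_t,e_{k_j}\rangle\ge-\Lambda\sigma_j$ for all $t\le1$ and $j\le J$. By Chebyshev's inequality, $\mathbb P(\Omega_0^c)\le CJ/\Lambda^2\le C/\Lambda$. On $\Omega_0$ we have, for $t\ge\frac14$ and all $j\le J$,

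$$\Psi(\tilde Y_t)\ge\eta(1-e^{-1/8})-2\Lambda\sigma_J\ge\frac\eta{10},\qquad\Psi(\tilde Y_t)\ge\frac{x_t\sigma_j^s}{2J}-2\Lambda\sigma_j. \tag{4.1}$$

For $r\ge\eta/10$ we have $\chi(r)=\min\{h,Lr^\beta\}$. So the first bound in (4.1) gives, on $\Omega_0$,

$$x_t\ge\tfrac1{50}\min\{h,L\eta^\beta\}\qquad\text{for }t\in[\tfrac12,1]. \tag{4.2}$$

3. *The cascade.* We show that under the hypothesis of (ii), $x_1\ge h/50$ on $\Omega_0$. By (4.2) we may assume $L\eta^\beta<h$. The hypothesis at $\sigma=\eta$ then forces $s<1$.

For $t\in[\frac12,1]$ put $\sigma=(x_t/(6J\Lambda))^{1/(1-s)}$. By (4.2),

$$x_t\ge\Lambda^4\eta^{1-s}/50\ge6J\Lambda\eta^{1-s}.$$

Together with $x_t\le h$, this gives $\eta\le\sigma\le\min\{h,\sigma_1\}$. Choose $j\le J$ with $c_0\sigma\le\sigma_j\le\sigma$. The second bound in (4.1) gives $\Psi(\tilde Y_t)\ge\Lambda\sigma_j\ge\sigma$. Therefore

$$L\Psi(\tilde Y_t)^\beta\ge L\sigma^{s+\beta-1}\frac{x_t}{6J\Lambda}\ge20\Lambda x_t,\qquad x_t'\ge\tfrac12\min\{h,20\Lambda x_t\}.$$

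As $x_{1/2}\ge\eta$, we have $x_t\ge h/(20\Lambda)$ from time $\frac12+\frac1{10}$ on. After that $x_t'\ge h/2$, so $x_1\ge h/5$.

4. *A test function.* For a path $y$, let $\varphi(y)=\min\{1,\langle y(1),e_1\rangle_+\}$. Then $|\varphi(y)-\varphi(y')|\le\min\{1,\|y-y'\|_\infty\}$, so $\overline W(\mu,\tilde\mu)\ge\mathbb E[\varphi(\tilde Y)-\varphi(U)]$.

Since $\langle\tilde Y_1-U_1,e_1\rangle=x_1\sigma_1^s/2$, the integrand is nonnegative. It is at least $\frac12\min\{1,x_1\sigma_1^s\}$ on the event $\Omega_0\cap\{0\le\langle U_1,e_1\rangle\le\frac12\}$, whose probability is bounded below. Steps 2 and 3 now give (i) and (ii). ∎

With $L=h=1$, part (i) shows that the exponent $\beta$ in Theorem 3.2 cannot be increased. The other lower bounds in the last two rows of the table follow from (ii):

- for $s+\beta=1$, take $L=\Lambda^4$ and $h=1$;
- for $s+\beta<1$, take $L=1$ and $h=\Lambda^{-4/(1-s-\beta)}$.

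For $\beta=1$, the bound (3.10) on $W_2^2$ has order $\eta$, while (1.1) has order $\eta^2$. The second construction shows that this loss is unavoidable when the constants are polynomial.

**Proposition 4.2.** Let $\delta>0$ be small and $\Lambda=\log\frac1\delta$. There is a data distribution and, for all large $n$, a drift $\tilde b\in\mathcal C(s,\beta,L)$ with $\|g\|\le R$ such that

$$L,R,t_0\le C\Lambda^2,\qquad w^2+t_0\varepsilon\le C\Lambda^2\delta^2,\qquad W_2^2(\mu,\tilde\mu)\ge\delta^\beta .$$

*Proof.* Let $T=8\Lambda$, $t_0=T-1$ and $m_t=\Lambda e^{-(T-t)/2}$. Let $\pi_\vartheta$ be the mixture of $\mathcal N(\pm\Lambda e_1,Q)$ with weights proportional to $e^{\pm\vartheta}$. Its exact reverse drift is

$$b_\vartheta(t,y)=-\tfrac12y+m_t\tanh(m_ty_1/\lambda_1+\vartheta)\,e_1 .$$

Take $\mathbb P_{\rm data}=\pi_0$. Choose $k>1$ with $\Lambda\sqrt{\lambda_k}\le\delta/4$, let $n\ge k$, and set

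$$\vartheta(y)=\delta^{\beta-1}\min\{\delta,(y_k-\Lambda\sqrt{\lambda_k})_+\},\qquad\tilde b(t,y)=b_{\vartheta(y)}(t,y)+2\delta e_k .$$

The function $\vartheta$ is $\beta$-Hölder with constant $1$, and $\tanh$ is bounded and Lipschitz. Hence $L,R\le C\Lambda^2$. Moreover, $w\le m_0=\Lambda\delta^4$ and $\varepsilon\le t_0(4\delta^2+4\Lambda^2e^{-\Lambda^2/2})$.

The $k$th coordinate of $\tilde Y_t$ is a stationary Ornstein–Uhlenbeck process plus $4\delta(1-e^{-t/2})$. It is independent of the initial value and the noise of the first coordinate. Outside an event of probability at most $C\Lambda e^{-c\Lambda^2}$, the Ornstein–Uhlenbeck part stays above $-\Lambda\sqrt{\lambda_k}$, and then $\vartheta(\tilde Y_t)=\delta^\beta$ for all $t\in[1,t_0]$.

Condition on such a path, and compare the first coordinate of $\tilde Y$ with that of the exact reverse process of $\pi_{\delta^\beta}$. Their initial laws differ by $O(\Lambda\delta^4)$ in total variation. Their drifts differ only for $t\le1$, and by $O(\Lambda\delta^4)$. By Girsanov's theorem, their laws differ by $O(\Lambda\delta^4)$ in total variation. Since $m_{t_0}=\Lambda e^{-1/2}$, we obtain

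$$\mathbb P(\langle\tilde Y_{t_0},e_1\rangle>1)\ge\tfrac12(1+\tanh\delta^\beta)-o(\delta),\qquad\mathbb P(\langle Y_{t_0},e_1\rangle>-1)\le\tfrac12+o(\delta).$$

Under any coupling, the two paths are therefore at distance at least $2$ with probability at least $\delta^\beta/4$. ∎

**Corollary 4.3.** Let $\mathsf d$ be one of $\overline W$, $W_1$ and $W_2^2$, and let $M$ be as in Corollary 3.3. Suppose that for some $a\ge0$ and $b,C>0$ the estimate

$$\mathsf d(\mu,\tilde\mu)\le C\,\bar L^a\eta^b\,\big(Mt_0\log\tfrac1\eta\big)^C$$

holds for all $n$, $L$, $t_0\ge1$ and $\eta\le\frac12$, all data, and all $\tilde b\in\mathcal C(s,\beta,L)$ with bounded $g$. Then

$$s+\beta>1,\qquad b\le\beta,\qquad a\ge\frac b{s+\beta-1}.$$

In particular, $\bar L^a\eta^b\ge p$ whenever $p\le1$.

*Proof.* Apply Theorem 4.1(ii) with $h=1$ and $L=\Lambda^4\eta^{-(s+\beta-1)_+}$. Then $\mathsf d$ stays bounded below as $\eta\to0$, which forces $b\le a(s+\beta-1)_+$. This gives the first and third claims. The claim $b\le\beta$ follows from Theorem 4.1(i) for $\overline W$ and $W_1$, and from Proposition 4.2 for $W_2^2$. ∎

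## 5. Discussion and Future Work

For the sampler and loss of [8], a resolution-independent error bound that is polynomial in $L$ and $\eta$ holds on $\mathcal C(s,\beta,L)$ if and only if $s+\beta>1$. Lipschitz networks without smoothing lie on the boundary of this region, and an output filter $Q^{s/2}$ of any positive order moves them inside. Such a filter also restricts which scores can be represented, and we have not tested this trade-off numerically.

Several questions remain open. Corollary 4.3 gives optimality among power-law bounds, but not a matching lower bound for every pair $(L,\eta)$. We have not determined the optimal logarithmic factors, or the exact growth in $L$ on the line $s+\beta=1$. Like [8, Theorem 3.6], our results concern the continuous-time sampler on $[0,t_0]$ with $t_0<T$.

## References

[1] J. M. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997.

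[2] L. Anzeletti, O. Butkovsky, M. Gerencsér, and A. Shaposhnikov. Uniqueness for stochastic differential equations in Hilbert spaces with irregular drift. arXiv:2512.25003.

[3] J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. arXiv:2308.03686.

[4] F. Bolley and C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.* 14, 2005.

[5] O. Butkovsky, A. Kulik, and M. Scheutzow. Generalized couplings and ergodic rates for SPDEs and other Markov models. *Ann. Appl. Probab.* 30, 2020.

[6] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. *ICLR*, 2023.

[7] A. Eberle and R. Zimmer. Sticky couplings of multidimensional diffusions with different drifts. arXiv:1612.06125.

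[8] P. Hagemann, S. Mildenberger, L. Ruthotto, G. Steidl, and N. T. Yang. Multilevel diffusion: Infinite dimensional score-based diffusion models for image generation. arXiv:2303.04772.

[9] M. Hairer, J. C. Mattingly, and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149, 2011.

[10] Y. Han. Weak uniqueness for the stochastic heat equation with nondegenerate diffusion: The full Hölder regime. arXiv:2611.07310.

[11] U. G. Haussmann and E. Pardoux. Time reversal of diffusions. *Ann. Probab.* 14, 1986.

[12] A. Kulik and M. Scheutzow. Well-posedness, stability, and sensitivities for stochastic delay equations: A generalized coupling approach. arXiv:1808.06050.

[13] D. Kwon, Y. Fan, and K. Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. *NeurIPS*, 2022.

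[14] T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14, 1986.

[15] S. Lu, X. Yang, and Y. Li. A sharp Hölder threshold for uniqueness in stochastic evolution equations with singular drift. arXiv:2612.49936.

[16] J. Pidstrigach, Y. Marzouk, S. Reich, and S. Wang. Infinite-dimensional diffusion models. *J. Mach. Learn. Res.* 25, 2024.

[17] T. Pieper-Sethmacher and D. Paulin. Infinite-dimensional generative diffusions via Doob's h-transform. arXiv:2602.06621.

[18] A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065.

[19] X. Wang and Z. Wang. Wasserstein bounds for generative diffusion models with Gaussian tail targets. arXiv:2412.11251.

[20] M. S. Zhang, S. Huan, J. Huang, N. M. Boffi, S. Chen, and S. Chewi. Sublinear iterations can suffice even for DDPMs. arXiv:2511.04844.

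[21] R. Zimmer. Explicit contraction rates for a class of degenerate and infinite-dimensional diffusions. *Stoch. Partial Differ. Equ. Anal. Comput.* 5, 2017.

## Appendix A. Auxiliary Lemmas

The entropy bound in the first lemma is classical; see for instance [5].

**Lemma A.1.** Let $u$ be progressively measurable with $I=\int_0^{t_0}\|u_t\|^2dt<\infty$ almost surely. Let $\nu$ be the law of the solution of (2.1) started at $\xi$, with $B$ replaced by $B+\int_0^\cdot u_t\,dt$. Then, for an absolute constant $C$,

$${\rm KL}(\nu\,|\,\tilde\mu)\le\tfrac12\mathbb E I,\qquad{\rm TV}(\nu,\tilde\mu)\le C\,\mathbb E\sqrt I .$$

*Proof.* The solution of (2.1) is a continuous function $\Phi$ of the initial value and the driving path. Let

$$\mathcal D_t=\exp\Big(-\int_0^t\langle u_r,dB_r\rangle-\frac12\int_0^t\|u_r\|^2dr\Big).$$

Let $\tau\le t_0$ be a stopping time such that $\mathcal D_{\cdot\wedge\tau}$ is a martingale. By Girsanov's theorem, $Y^\tau=\Phi(\xi,B+\int_0^{\cdot\wedge\tau}u_t\,dt)$ has law $\tilde\mu$ under $\mathcal D_\tau\mathbb P$.

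First stop when $\int_0^t\|u_r\|^2dr$ reaches $m$. By the data processing inequality, the law of $Y^\tau$ under $\mathbb P$ has relative entropy at most $-\mathbb E\log\mathcal D_\tau\le\frac12\mathbb EI$ with respect to $\tilde\mu$. Let $m\to\infty$ and use lower semicontinuity.

Next stop when $\mathcal D$ reaches $2$. On $\{\mathcal D_\tau<2\}$ we have $\tau=t_0$. Hence

$${\rm TV}(\nu,\tilde\mu)\le\mathbb P(\mathcal D_\tau=2)+\mathbb E|\mathcal D_\tau-1|\le2\,\mathbb E|\mathcal D_\tau-1|.$$

Since $\langle\mathcal D\rangle_\tau\le4I$, the Burkholder–Davis–Gundy inequality completes the proof. ∎

The second lemma gives bounds that are linear in the drift, although the left-hand sides involve the power $\beta<1$. This is what closes the estimate for $G$ in Theorem 3.2.

**Lemma A.2.** Let $\beta\in(0,1)$ and $\rho,\delta>0$. Let $r\ge0$ be a continuous semimartingale on $[0,1]$ with $r_0=0$ and $dr_t=c_t\,dt+dN_t$. Assume that $c_t\le\gamma_t$ with $\gamma_t\ge0$, and that $N$ is a square-integrable martingale with $d\langle N\rangle_t\ge2\rho^2\mathbf 1_{\{r_t\ge\delta\}}dt$. Put $m_\kappa=\mathbb E\int_0^1e^{-\kappa t}\gamma_t\,dt$. Then, for a constant $C_\beta\ge1$ depending only on $\beta$,

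(i) $\displaystyle\mathbb E\Big(\int_0^1r_t^{2\beta}dt\Big)^{1/2}\le\delta^\beta+C_\beta\,\rho^{\beta-1}m_0$;

(ii) $\displaystyle\mathbb E\int_0^1e^{-\kappa t}r_t^\beta\,dt\le\delta^\beta+C_\beta\,\rho^{\beta-1}\kappa^{-(1+\beta)/2}m_\kappa$ for every $\kappa>0$.

*Proof.* Let $h\ge\delta$, and define $\phi$ by $\phi(0)=0$ and $\phi'(x)=\min\{1,(2-x/h)_+\}$. On $[h,2h)$ we have $\phi\ge h$ and $\phi''=-1/h$ almost everywhere, and elsewhere $\phi''=0$. Apply the Itô–Tanaka formula to the nonnegative process $e^{-\kappa t}\phi(r_t)$ and take expectations. For every $\kappa\ge0$ this yields

$$\mathbb E\int_0^1e^{-\kappa t}\mathbf 1_{[h,2h)}(r_t)\,dt\le\frac{m_\kappa}{\kappa h+\rho^2/h}. \tag{A.1}$$

In the sums below, $h$ runs through $\delta,2\delta,4\delta,\dots$.

By (A.1), the left-hand side of (ii) is at most

$$\delta^\beta+m_\kappa\sum_h(2h)^\beta\min\Big\{\frac h{\rho^2},\frac1{\kappa h}\Big\}.$$

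Splitting the sum at $h=\rho/\sqrt\kappa$ gives two geometric series, and (ii) follows.

For (i), let $T_h\le1$ be the time that $r$ spends in $[h,2h)$. By (A.1), $\mathbb ET_h\le m_0h/\rho^2$. By optional stopping, $\mathbb P(T_h>0)\le m_0/h$. Hence

$$\mathbb E\sqrt{T_h}\le\min\Big\{\sqrt{\mathbb P(T_h>0)\,\mathbb ET_h},\ \mathbb P(T_h>0)\Big\}\le m_0\min\Big\{\frac1\rho,\frac1h\Big\}.$$

Finally, $\big(\int_0^1r_t^{2\beta}dt\big)^{1/2}\le\delta^\beta+\sum_h(2h)^\beta\sqrt{T_h}$. Take expectations and split the sum at $h=\rho$. ∎
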